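# Risk Less, Plan Exponentially More: A Dichotomy for Trajectory-Level Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

*RiskZero* scores a plan by combining its return with the distribution of return already accumulated, then applying a risk measure with distortion $g$. We ask how much influence that accumulated distribution can have. We prove that extra independent randomness in the past never makes a gamble less attractive *if and only if* $g$ is linear or $-1/g''$ is concave. Trajectory risk is then supermodular, and the best subset of $n$ gambles can be found with polynomially many risk evaluations. Every other smooth distortion, and every distortion with a kink, is *universal*: there are $n$ fixed coin flips whose $2^n$ plan values can be prescribed arbitrarily in $[-1,1]$ by changing the past alone. Planning then takes $\Omega(2^n)$ evaluations. All risk-averse CVaR and Wang measures are universal, while the POW family changes sides exactly at $\alpha=-1$.

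## 1. Introduction

A bet is seldom the only one we have placed. Its worth depends on the uncertainty we already carry, and intuition suggests a direction for this dependence: the more independent risks we hold, the less one more should matter.

Yassin & Wen (2026) make the dependence explicit. Their planner, *RiskZero*, learns the distribution of accumulated returns and includes it in every risk estimate. Variants that omit it are too timid in their experiments, often skipping every gamble on offer. This agrees with the intuition above, and it raises two questions. For which risk measures is the intuition a theorem? When it fails, how far can the past rearrange the agent's preferences?

We first ❶ characterize the distortions for which a riskier past always encourages acceptance, with no smoothness assumption. These are also exactly the distortions for which ignoring the past errs only toward caution. We then ❷ identify the most risk-averse member of this class and ❸ show that, for smooth or kinked distortions outside it, the past can impose *any* preference over plans. This yields ❹ a polynomial-versus-exponential dichotomy for planning and ❺ a classification of the three risk families used by *RiskZero*.

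## 2. Preliminaries

**Quantifying Risk.** All random variables are bounded. A *distortion* is a continuous, concave, non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the coherent risk measure $\psi[Z]=\int_0^1F_Z^{-1}\,dg$, where larger is better. Integration by parts gives

$$\psi[Z]-\psi[Z']=\int_{\mathbb R}\big[g(F_{Z'}(t))-g(F_Z(t))\big]\,dt. \tag{1}$$

We write $w=-g''$ where this derivative exists.

**Agent Interaction Model.** A *chain* consists of an accumulated return $W$ and gambles $X_1,\dots,X_n$, all independent. At step $i$, the agent accepts $X_i$ or skips it for reward $0$. As in *RiskZero*, the policy sees past states and actions but not realized rewards. A deterministic policy is therefore a *plan* $S\subseteq[n]$, with trajectory risk

$$V(S)=\psi[W+X_S],\qquad X_S=\sum_{i\in S}X_i .$$

No action constrains a later one, so all interaction between decisions comes from $\psi$. We call $V$ *supermodular* if $V(S\cup\{i\})-V(S)$ is non-decreasing in $S\subseteq[n]\setminus\{i\}$.

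**Future Risk.** The *naive plan* is the result of dynamic programming on future risk alone. Start from $N=\emptyset$ and, for $i=n,\dots,1$, add $i$ to $N$ if $\psi[X_i+X_N]>\psi[X_N]$.

**The Latała–Oleszkiewicz Class.** Let $\mathcal L$ consist of the identity and all distortions $g\in C^2(0,1)$ for which $w>0$ and $1/w$ is concave. This condition comes from the theory of $\Phi$-entropies (Sec. 6).

## 3. The Influence of the Past

Coherence gives $\psi[Y+X]-\psi[Y]\ge\psi[X]$, so a gamble is worth at least as much after a random past as after none. Comparing two random pasts requires much more.

> **Theorem 3.1** (Characterization). *For any distortion $g$, the following are equivalent.*
>
> *(a) For all independent $W,X,Y$,*
> $$\psi[W+Y+X]-\psi[W+Y]\ \ge\ \psi[W+X]-\psi[W]. \tag{2}$$
> *(b) On every chain, $V$ is supermodular.*
>
> *(c) On every chain, the naive plan is contained in every optimal plan.*
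>
> *(d) $g\in\mathcal L$.*

The proof is in App. B. Membership in $\mathcal L$ limits how much weight an agent can place on its worst outcomes.

> **Proposition 3.2.** *Every $g\in\mathcal L$ satisfies $g(u)\le u(1+\ln(1/u))$. The right-hand side is itself in $\mathcal L$, and is the distortion of $\int_0^1\mathrm{CVaR}_a\,da$.*

See App. D.1. For example, an agent that puts 60% of its weight on the worst quarter of outcomes must violate (2).

One might expect a distortion just outside $\mathcal L$ to retain some restriction on how plans can be ranked. Under mild regularity, it retains none.

> **Theorem 3.3** (Universality). *Suppose that either*
>
> *(i) $g$ is not differentiable at some $u_0\in(0,1)$, or*
>
> *(ii) $g$ is $C^4$ near some $u_0\in(0,1)$, with $w(u_0)>0$ and $(1/w)''(u_0)>0$.*
>
> *Then for every $n$ there are independent gambles $X_1,\dots,X_n$, each taking two values with equal probability, with the following property. For every $f:2^{[n]}\to[-1,1]$, some independent $W$ satisfies*
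> $$\psi[W+X_S]=f(S)\qquad\text{for all }S\subseteq[n].$$
> *Every $g\in C^4(0,1)$ outside $\mathcal L$ satisfies (ii).*

We call $g$ *universal* when it admits such gambles for every $n$. The equalities are exact, and the gambles are fixed before $f$ is chosen. The proof is in App. C.

## 4. Consequences for Planning

**Cost of Search.** Consider a planner that knows the gambles and learns about $W$ by requesting exact values $V(S)$.

> **Proposition 4.1.** *If $g\in\mathcal L$, an optimal plan can be found with polynomially many evaluations and arithmetic operations. If $g$ is universal, then for every randomized planner making $q$ evaluations there is a chain with values in $\{0,1\}$ and optimum $1$ on which the planner's expected value is at most $(q+1)2^{-n}$.*

**Dependence on the History.** Conditioning on histories enlarges the policy exponentially. The same boundary determines whether all of this freedom is needed.

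> **Proposition 4.2.** *Split a chain into two halves. If $g\in\mathcal L$, each plan $S$ for the first half has a largest optimal continuation, which is non-decreasing in $S$. If $g$ is universal, every map from first-half plans to continuations is the unique optimal one on some chain.*

Proofs are in App. D.2 and D.3.

**Expected Risk.** The surrogate optimized by *RiskZero* averages trajectory risk over the policy's plans. For $x\in[0,1]^n$, consider the policy that draws one uniform $U\in[0,1]$ and accepts each $i$ with $x_i\ge U$. Its expected risk is the Lovász extension of $V$, which is concave exactly when $V$ is supermodular (Lovász, 1983). This $n$-parameter family contains every plan, and by Thm. 3.1 its surrogate objective is concave on all chains exactly when $g\in\mathcal L$.

## 5. Examples

**Standard Risk Measures.** We use the parameterizations of Yassin & Wen (2026). The calculations are in App. D.4.

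| Measure | Distortion | In $\mathcal L$ | Universal |
|---|---|---|---|
| $\alpha$-CVaR | $\min\{u/\alpha,1\}$ | $\alpha=1$ | $0<\alpha<1$ |
| $\alpha$-Wang | $\Phi(\Phi^{-1}(u)-\alpha)$ | $\alpha=0$ | $\alpha<0$ |
| $\alpha$-POW | $1-(1-u)^{1-\alpha}$ | $-1\le\alpha\le0$ | $\alpha<-1$ |

Every risk-averse measure in their experiments is universal.

**Naive Planning Can Be Reckless.** Take $0.5$-CVaR and independent fair signs $\sigma_i$. Sums of one, two and three signs have values $-1$, $-1$ and $-3/2$. Let $W=\sigma_0$, $X_1=\sigma_1+\frac14$ and $X_2=\sigma_2+2$. The naive plan accepts both gambles, since $\psi[X_1+X_2]=\frac54>\psi[X_2]=1>0$. However, $V(\{1,2\})=\frac34<V(\{2\})=1$.

## 6. Related Work

***Trajectory-level risk*** was motivated by the bias of future-risk optimization (Lim & Malik, 2022; Zhou et al., 2023) and brought to tree search by Yassin & Wen (2026). That work shows that the past matters. We determine when its effect has a fixed sign and when it is unrestricted.

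***Submodular risk*** has been studied for dependent portfolios. Denault (2001) shows that requiring (2) under arbitrary dependence forces linearity. Ghamami & Glasserman (2019) give conditions under which standard deviation is submodular. Wang & Yu (2026) study submodularity under pointwise maxima and minima of losses, a different property that all concave distortions share. We know of no earlier characterization for independent sums.

***Background risk*** is a classical topic in economics (Gollier & Pratt, 1996). Quiggin (2003) shows, for preferences including Yaari's, that introducing independent background risk lowers risk premia. This is (2) with constant $W$. Pomatto et al. (2020) tailor a background risk to order two gambles, whereas Thm. 3.3 prescribes $2^n$ values at once.

***Entropy inequalities*** supply our sufficient condition. Shannon entropy is submodular over independent sums (Kaimanovich & Vershik, 1983; Madiman, 2008). Concavity of $1/\Phi''$ is the known condition for convexity of $\Phi$-entropies (Burbea & Rao, 1982; Latała & Oleszkiewicz, 2000; Chafaï, 2004), and our implication (d)⇒(a) applies their argument to distribution functions. The converse for $\Phi$-entropies may use arbitrary test functions. Ours must use translates of one monotone function, integrated over the whole line, and relies on the new construction in Lem. A.3.

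## 7. Conclusion

For smooth distortions, concavity of $-1/g''$ determines whether the accumulated return acts on decisions monotonically or arbitrarily. The monotone case permits efficient planning, but only up to the risk aversion of the average CVaR.

**Limitations and Future Work.** Thm. 3.1 covers all distortions. Universality remains open for differentiable distortions outside $\mathcal L$ that are too irregular to satisfy (ii). The stakes in Thm. 3.3 are very large relative to the differences between plans. Prop. 4.1 is thus a worst-case bound on risk evaluations, and it does not predict performance on benchmarks or constrain planners that read the law of $W$. Our positive results do not cover matching or independent-set constraints.

## References

- Burbea, J. and Rao, C. R. On the convexity of some divergence measures based on entropy functions. *IEEE Trans. Inf. Theory*, 1982.
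- Chafaï, D. Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.*, 2004.
- Denault, M. Coherent allocation of risk capital. *Journal of Risk*, 2001.
- Ghamami, S. and Glasserman, P. Submodular risk allocation. *Management Science*, 2019.
- Gollier, C. and Pratt, J. W. Risk vulnerability and the tempering effect of background risk. *Econometrica*, 1996.
- Iwata, S., Fleischer, L., and Fujishige, S. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 2001.
- Kaimanovich, V. A. and Vershik, A. M. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- Latała, R. and Oleszkiewicz, K. Between Sobolev and Poincaré. *Geometric Aspects of Functional Analysis*, 2000.
- Lim, S. H. and Malik, I. Distributional reinforcement learning for risk-sensitive policies. *NeurIPS*, 2022.
- Lovász, L. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 1983.
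- Madiman, M. On the entropy of sums. *IEEE Information Theory Workshop*, 2008.
- Pomatto, L., Strack, P., and Tamuz, O. Stochastic dominance under independent noise. *J. Political Economy*, 2020.
- Quiggin, J. Background risk in generalized expected utility theory. *Economic Theory*, 2003.
- Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- Wang, R. and Yu, J. Submodular risk measures. arXiv:2603.01232, 2026.
- Yassin, Y. and Wen, J. RiskZero: Plan more to risk less with a learned model. *ICML*, 2026.
- Zhou, R. et al. Is risk-sensitive reinforcement learning properly resolved? arXiv preprint, 2023.

## Outline of Appendix

App. A develops a calculus of risk premia and the construction used by both theorems. App. B proves Thm. 3.1, App. C proves Thm. 3.3, and App. D contains the remaining short proofs.

## A. Supporting Lemmas

A *profile* of radius $R$ is a non-decreasing, right-continuous $F:\mathbb R\to[0,1]$ that is constant on $(-\infty,-R]$ and on $[R,\infty)$. It need not run from $0$ to $1$. A *noise* is a bounded random variable with mean zero, and distinct noises are independent. The symbols $\sigma,\sigma_i$ denote independent fair signs.

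For a noise $Y$, let $A_YF(t)=\mathbb E\,F(t-Y)$ and define the *premium*

$$P_F(Y)=\int\big[g(A_YF)-g(F)\big]\,dt=\int\big[g(A_YF)-A_Y(g\circ F)\big]\,dt. \tag{3}$$

The two forms agree because every bounded $H$ that is constant near $\pm\infty$ satisfies

$$\int[H(t+y)-H(t)]\,dt=y\,[H(\infty)-H(-\infty)]. \tag{4}$$

We will also use $|g(u)-g(v)|\le g(|u-v|)$, which follows from concavity.

> **Lemma A.1.** *Let $X,Y$ be noises with $|Y|\le B$.*
>
> *(i) $\psi[W+Y]=\psi[W]-P_{F_W}(Y)$ for $W$ independent of $Y$.*
>
> *(ii) $P_F(Y+X)=P_F(Y)+P_{A_YF}(X)$.*
>
> *(iii) $0\le P_F(Y)\le B\,g(F(\infty)-F(-\infty))$.*
>
> *(iv) On profiles of a common radius, $P_F(Y)$ is continuous in $F$ for the supremum norm.*

*Proof.* Part (i) is (1), and (ii) telescopes in the first form of (3). The lower bound in (iii) is Jensen's inequality in the second form. The upper bound follows from $A_YF(t)\le F(t+B)$ and (4). Part (iv) holds because $g$ is uniformly continuous and the integrands vanish outside a common bounded interval. □

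Profiles at different quantile levels can be assembled into one distribution, and their premia add.

> **Lemma A.2** (Gluing). *Fix disjoint intervals $I_1,\dots,I_k\subseteq[0,1]$ and $R,B,\epsilon>0$. Given profiles $F_j$ of radius $R$ with values in $I_j$, there is a distribution function $F$ such that*
> $$\Big|P_F(Y)-\sum_jP_{F_j}(Y)\Big|\le\epsilon$$
> *for every noise with $|Y|\le B$. Its radius is independent of the $F_j$, and it depends continuously on them in the supremum norm.*

*Proof.* Order the profiles by level. Fill the $k+1$ gaps between $0$, their ranges, and $1$ with linear ramps of length $L>2B$. Place all pieces from left to right, separated by plateaus of length $3B$. A window $[t-B,t+B]$ meets at most one piece, so $P_F(Y)$ is the sum of the premia of the pieces.

For a ramp $H$, we have $A_YH=H$ except within distance $B$ of its two corners, and $|A_YH-H|\le B/L$ everywhere. Hence $P_H(Y)\le4B\,g(B/L)$. Take $L$ large. □

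The next lemma is the main construction. A very small coin flip is priced almost entirely by the atoms of the past. We arrange a long comb of atoms so that this price responds in any desired way to the larger coins.

> **Lemma A.3** (Comb). *Let $g$ be any $C^4$ function on a neighborhood $I\subset(0,1)$ of $u_0$, with $w(u_0)>0$ and $(1/w)''(u_0)>0$, and define $P$ by (3). Let $k\ge0$ and let $b_1,\dots,b_k$ be positive rationals with distinct subset sums. Put $Y_S=\sum_{i\in S}b_i\sigma_i$ and $A_S=A_{Y_S}$.*
>
> *There are $\kappa>0$, $\gamma\in\mathbb R$ and profiles $F_p$, indexed by $p=(p_S)_{S\subseteq[k]}\in[-1,1]^{2^k}$, such that for all sufficiently small $b>0$,*
> $$\big|P_{A_SF_p}(b\sigma)-b(\gamma+\kappa p_S)\big|\le b\kappa/8\qquad\text{for all }p,S. \tag{5}$$
> *The $F_p$ take values in $I$, have a common radius, and are continuous in $p$ for the supremum norm.*

*Proof.* Rescaling the line multiplies premia and stakes by the same factor, so assume the $b_i$ are integers. Let $B=\sum_ib_i$. Sums over $z$ run over $\mathbb Z$, and all error terms are uniform in $p$ and $S$.

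*Step 1: a null direction.* Let $\Psi(u,m)=w(u)m^2$. Write $w_0,w_1,w_2$ for $w,w',w''$ at $u_0$. The quadratic term in the Taylor expansion of $\Psi$ at $(u_0,1)$ is

$$q(x,y)=\tfrac12w_2x^2+2w_1xy+w_0y^2 .$$

Its discriminant is $4w_1^2-2w_0w_2=2w_0^3\,(1/w)''(u_0)>0$. Thus $q(1,\cdot)$ has a root $s$ at which its derivative $\beta$ is positive, and $q(x,sx+y)=\beta xy+w_0y^2$. For bounded $x,y$, as $\theta\to0$,

$$\begin{aligned}\Psi\big(u_0+\theta x,\,1+\theta(sx+y)\big)={}&w_0+\theta(w_1+2w_0s)x+2\theta w_0y\\&+\theta^2(\beta xy+w_0y^2)+o(\theta^2).\end{aligned} \tag{6}$$

*Step 2: one control for each subset.* Let $G$ equal $0$ on $(-\infty,-1]$, equal $1$ on $[0,\infty)$, and be linear between. On $\mathbb Z$, the function $A_S^2G$ first becomes nonzero at $z=-2\sum_{i\in S}b_i$. These points are distinct. Hence the functions $A_S^2G$ and the constant $1$ are linearly independent on $\mathbb Z\cap[-2B-1,0]$. We may therefore choose $h_p$, supported on that set and linear in $p$, with

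$$\sum_zh_p=0,\qquad \beta\sum_z(A_SG)(A_Sh_p)=\beta\sum_zh_p\,A_S^2G=p_S. \tag{7}$$

The middle equality uses the symmetry of $Y_S$.

*Step 3: the masses of the atoms.* For $L>4B+1$, let $\chi$ equal $1$ on $[-L,L]$, vanish outside $[-2L,2L]$, and be linear on the two remaining intervals. For small $\delta,\theta>0$, define on $\mathbb Z$

$$m_p=\chi\,(1+\theta sG)+\theta\delta h_p,\qquad Q_S(p)=\sum_z\Psi\big(u_0+\theta A_SG,\ A_Sm_p\big).$$

Let $\Psi^0=\Psi(u_0+\theta G,m_0)$ and $Q^0=\sum_z\Psi^0$. Since $\Psi^0$ has finite support,

$$Q_S(p)-Q^0=\sum_z\big[\Psi(u_0+\theta A_SG,\,A_Sm_p)-A_S\Psi^0\big].$$

First take $|z|\le3B+1$, a range that contains the support of $A_Sh_p$. Here $\chi=1$ on $[z-B,z+B]$. Apply (6) to the first term with $(x,y)=(A_SG,\delta A_Sh_p)$ and to $\Psi^0$ with $(x,y)=(G,0)$. The terms not involving $y$ cancel. By (7), these $z$ contribute

$$\theta^2\big(\delta p_S+O(\delta^2)\big)+o(\theta^2).$$

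For $|z|>3B+1$, the function $G$ is constant and $h_p$ vanishes on $[z-B,z+B]$. The summand equals $-w(u_0+\theta G(z))\operatorname{Var}[m_0(z-Y_S)]$. It is $O(L^{-2})$ and vanishes for $|z|>2L+B$, so these $z$ contribute $O(1/L)$.

Choose $\delta$ small, then $\theta$ small, then $L$ large. We obtain $m_p\ge0$, $[u_0,u_0+2\theta]\subset I$, and

$$|Q_S(p)-Q^0-\theta^2\delta p_S|\le\theta^2\delta/24. \tag{8}$$

*Step 4: the profile.* For small $\eta>0$, set

$$F_p(t)=u_0+\theta G(t)+\eta\sum_{z\le t}m_p(z).$$

These profiles have the stated range, radius and continuity. The profile $H=A_SF_p$ jumps by $\eta A_Sm_p(z)$ at each integer $z$, is $\theta$-Lipschitz between integers, and equals $u_0+\theta A_SG+O(\eta)$. By (3),

$$P_H(b\sigma)=\int J\big(H(t-b),H(t+b)\big)\,dt, \tag{9}$$

where, for some $\zeta$ between $u$ and $v$,

$$J(u,v)=g\Big(\frac{u+v}2\Big)-\frac{g(u)+g(v)}2=\frac{w(\zeta)}8(v-u)^2 . \tag{10}$$

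Points farther than $b$ from $\mathbb Z$ contribute $O(b^2)$ to (9). Therefore, uniformly in $p$,

$$\lim_{b\to0}\frac{P_H(b\sigma)}b=2\sum_zJ\big(H(z-),H(z)\big)=\frac{\eta^2}4\big(Q_S(p)+O(\eta)\big).$$

Put $\gamma=\eta^2Q^0/4$ and $\kappa=\eta^2\theta^2\delta/4$. Fix $\eta$ so that the last error term contributes at most $\kappa/24$. For small $b$, the quotient is within $\kappa/24$ of its limit. Together with (8), this gives (5). □

## B. Proof of Theorem 3.1

Adding constants to $X$ or $Y$ does not affect the validity of (2). By Lem. A.1, statement (a) is therefore equivalent to

$$P_{A_YF}(X)\le P_F(X),\quad\text{that is,}\quad P_F(X+Y)\le P_F(X)+P_F(Y), \tag{11}$$

for all noises $X,Y$ and all distribution functions $F$ of bounded variables. By Lem. A.2 with $k=1$, this is equivalent to (11) for all profiles.

**(d)⇒(a).** For the identity, all premia vanish. Otherwise let $r=1/w$ and, for $u,v\in(0,1)$, define

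$$D(u,v)=g(v)+g'(v)(u-v)-g(u)=\int_0^1(1-s)\frac{(u-v)^2}{r(v+s(u-v))}\,ds .$$

The map $(x,y)\mapsto x^2/y$ is jointly convex and non-increasing in $y>0$. Since $r$ is concave, $D$ is jointly convex.

Suppose $F$ takes values in $(0,1)$. The second integrand in (3), for the noise $X$, is

$$j_F(t)=\mathbb E\,D\big(F(t-X),A_XF(t)\big).$$

Jensen's inequality over $Y$ gives $j_{A_YF}\le A_Yj_F$ pointwise, and integrating gives (11). For a general profile, apply this to $\epsilon+(1-2\epsilon)F$ and let $\epsilon\to0$.

**(a)⇒(d).** Let $\phi_\epsilon$ be a smooth probability density supported in $[-\epsilon,\epsilon]$. On $(\epsilon,1-\epsilon)$, define

$$g_\epsilon(u)=\int g(u-s)\phi_\epsilon(s)\,ds+\epsilon(2u-u^2).$$

This function is smooth, and $w_\epsilon=-g_\epsilon''>0$.

Premia are linear in $g$. If $F$ takes values in $(\epsilon,1-\epsilon)$, then (11) holds for $g$ and each profile $F-s$. It also holds for $2u-u^2\in\mathcal L$, by the implication just proved. Hence it holds for $g_\epsilon$ and $F$.

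Suppose $(1/w_\epsilon)''>0$ somewhere. Apply Lem. A.3 to $g_\epsilon$ with $k=1$, $p_\emptyset=0$ and $p_{\{1\}}=1$. It gives

$$P_{A_{\{1\}}F_p}(b\sigma)-P_{F_p}(b\sigma)\ge\tfrac34b\kappa>0,$$

contradicting (11). Thus $r_\epsilon=1/w_\epsilon$ is concave.

It remains to let $\epsilon\to0$. The functions $r_\epsilon/r_\epsilon(1/2)$ are positive and concave, with value $1$ at the midpoint of their domain. They therefore lie between the tent function of height $1$ on that domain and the constant $2$. Along a subsequence they converge locally uniformly to a positive concave $r$ on $(0,1)$, and $w_\epsilon(1/2)\to c\in[0,\infty]$.

Since $w_\epsilon\to-g''$ as distributions, $c$ is finite and $-g''=c/r$. If $c=0$, then $g$ is the identity. Otherwise $g\in C^2(0,1)$ and $1/w=r/c$ is positive and concave.

**(a)⇔(b).** For $S\subseteq T$ and $i\notin T$, apply (2) to the triple $(W+X_S,\,X_i,\,X_{T\setminus S})$. Conversely, (2) is supermodularity on a chain with two gambles.

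**(a)⇒(c).** Let $S^*$ be optimal. Suppose inductively that the naive set satisfies $N\subseteq S^*$ just before $i$ is added. If $i\notin S^*$, then (2) for the triple $(X_N,\,X_i,\,W+X_{S^*\setminus N})$ gives

$$V(S^*\cup\{i\})-V(S^*)\ge\psi[X_N+X_i]-\psi[X_N]>0,$$

contradicting optimality.

**(c)⇒(a).** Suppose $(W,X,Y)$ violates (2). Shift $X$ so that the left side is negative and the right side positive. Shift $W$ so that $W\ge1$. Consider the chain with accumulated return $Y$ and gambles $X_1=X$, $X_2=W$. Accepting $X_2$ always helps strictly, so the unique optimal plan is $\{2\}$. The naive plan is $\{1,2\}$. □

## C. Proof of Theorem 3.3

**Proof Sketch.** We build a continuous family of pasts whose premia approximately follow a cube of parameters, centered at a point where the coins do not interact. A fixed-point argument then removes the error. A kink lets one profile control all plans. In the smooth case we use one comb for each coin, at rapidly decreasing scales.

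We use the following consequence of Brouwer's theorem.

> **Lemma C.1.** *If $\Theta:[-1,1]^d\to\mathbb R^d$ is continuous and $\|\Theta(p)-p\|_\infty\le\frac12$ for all $p$, then its image contains $[-\frac12,\frac12]^d$.*

*Proof.* For $\|y\|_\infty\le\frac12$, the map $p\mapsto p-\Theta(p)+y$ sends the cube into itself, so it has a fixed point. □

It suffices to find coins $X_i$ and a constant $c>0$ such that, for every $f$, some $W$ satisfies

$$\psi[W+X_S]-\psi[W]=c\,[f(S)-f(\emptyset)]\qquad\text{for all }S. \tag{12}$$

We can then shift $W$ so that $\psi[W]=cf(\emptyset)$ and divide all variables by $c$.

### C.1. Distortions with a Kink

By concavity, there are $a\in\mathbb R$ and $\lambda>0$ such that, uniformly for bounded $x$ as $\theta\downarrow0$,

$$g(u_0+\theta x)=g(u_0)+\theta(ax-\lambda|x|)+o(\theta). \tag{13}$$

Let $Y_S=\sum_{i\in S}3^i\sigma_i$, $A_S=A_{Y_S}$, $z_S=\sum_{i\in S}3^i$ and $R=z_{[n]}+2$. Take a smooth $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. For $p\in[-1,1]^{2^n-1}$ and $|y|\le R$, set

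$$K_p(y)=\frac{y^2}2+\delta\sum_{T\ne\emptyset}2^{|T|-1}p_T\,\varphi(|y|-z_T).$$

Fix $\delta>0$ small enough that every $K_p$ is convex. By uniqueness of balanced ternary expansions, $|Y_S|=z_T$ exactly when $S=T$ and all signs in $S$ agree. All values of $Y_S$ are integers, so for $S\ne\emptyset$,

$$\mathbb E\,K_p(Y_S)=\tfrac12\sum_{i\in S}9^i+\delta p_S. \tag{14}$$

Extend $K_p$ linearly with slopes $\pm R$, and let $H_p=K_p'$. Both $H_p$ and $A_SH_p$ are odd and non-decreasing. Since $K_p$ is even, vanishes at $0$ and is eventually affine,

$$\int\big(|A_SH_p|-|H_p|\big)\,dt=2\int_0^\infty(A_SH_p-H_p)\,dt=-2\,\mathbb E\,K_p(Y_S).$$

For small $\theta$, the function $F_p=u_0+\theta H_p$ is a profile. The linear term in (13) contributes nothing to its premium, by (4). Thus, uniformly in $p$,

$$P_{F_p}(Y_S)=2\lambda\theta\,\mathbb E\,K_p(Y_S)+o(\theta).$$

Put $\mu_i=\lambda\theta9^i$ and $\rho=2\lambda\theta\delta$. Fix $\theta$ so that the error is at most $\rho/4$, and apply Lem. A.2 with tolerance $\rho/4$ to obtain pasts $W_p$. By (14) and Lem. A.1(iv), the map

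$$\Theta_S(p)=\frac1\rho\Big(P_{F_{W_p}}(Y_S)-\sum_{i\in S}\mu_i\Big)$$

satisfies Lem. C.1. With $X_i=\mu_i+3^i\sigma_i$, we have $\psi[W_p+X_S]-\psi[W_p]=-\rho\,\Theta_S(p)$. Choosing $p$ so that $\Theta_S(p)=-[f(S)-f(\emptyset)]/4$ proves (12) with $c=\rho/4$.

### C.2. Smooth Distortions

Condition (ii) holds on an open interval. Choose distinct points $u_1,\dots,u_n$ in it, with disjoint compact neighborhoods also contained in it.

**Construction.** For $i=1,\dots,n$ in turn, we choose a stake $b_i$, a margin $\rho_i$, a price $\mu_i$ and a uniformly Lipschitz family of profiles $\tilde F^i$. We use the notation $Y_S,A_S$ of Lem. A.3.

1. Choose an interval $I_i$ around $u_i$, inside its neighborhood, so short that
$$b_j\,g(|I_i|)\le\rho_j/(8n)\qquad\text{for all }j<i. \tag{15}$$

2. Apply Lem. A.3 on $I_i$ with stakes $b_1,\dots,b_{i-1}$. This gives $\kappa_i$, $\gamma_i$ and profiles $F^i$ with parameters $(p_{i,S})_{S\subseteq[i-1]}$.

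3. Choose a rational $b_i>0$, with $b_i<b_{i-1}/2$ if $i>1$, so small that (5) holds for $b=b_i$ and
$$P_{A_S\tilde F^j}(b_i\sigma_i)\le b_i\kappa_i/(8n) \tag{16}$$
for all $j<i$, all $S\subseteq[i-1]$ and all parameters. This is possible because the earlier families are uniformly Lipschitz with bounded radius, so the left side is $O(b_i^2)$ by (9) and (10). The halving keeps subset sums distinct.

4. Put $\rho_i=b_i\kappa_i$ and $\mu_i=b_i\gamma_i$. Let $\tilde F^i=A_UF^i$, where $U$ is uniform on $[-\rho_i/8,\rho_i/8]$. These profiles are $(4/\rho_i)$-Lipschitz, take values in $I_i$, and remain continuous in their parameters.

Finally, glue $\tilde F^1,\dots,\tilde F^n$ by Lem. A.2, with $B=\sum_ib_i$ and tolerance $\min_i\rho_i/16$. This gives pasts $W_p$ indexed by $p=(p_{i,S})\in[-1,1]^{2^n-1}$.

**Error Bounds.** For $S\subseteq[i-1]$, consider the premium that coin $i$ adds to $S$,

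$$M_{i,S}(F)=P_F(Y_{S\cup\{i\}})-P_F(Y_S)=P_{A_SF}(b_i\sigma_i).$$

We claim that

$$\big|M_{i,S}(F_{W_p})-\mu_i-\rho_ip_{i,S}\big|\le\rho_i/2. \tag{17}$$

There are four errors, each at most $\rho_i/8$.

- *Gluing.* Replacing $M_{i,S}(F_{W_p})$ by $\sum_jM_{i,S}(\tilde F^j)$ costs at most twice the tolerance.
- *Other profiles.* Each term with $j\ne i$ lies in $[0,\rho_i/(8n)]$. For $j<i$ this is (16). For $j>i$ it follows from Lem. A.1(iii) and (15) at stage $j$.
- *Smoothing.* Applying Lem. A.1(ii) in both orders gives
$$M_{i,S}(\tilde F^i)-M_{i,S}(F^i)=P_{A_{S\cup\{i\}}F^i}(U)-P_{A_SF^i}(U).$$
Both terms on the right lie in $[0,\rho_i/8]$.
- *The comb.* By (5), $M_{i,S}(F^i)$ is within $\rho_i/8$ of $\mu_i+\rho_ip_{i,S}$.

**Exact Values.** By (17) and Lem. A.1(iv), the map $\Theta_{i,S}(p)=(M_{i,S}(F_{W_p})-\mu_i)/\rho_i$ satisfies Lem. C.1. Let $X_i=\mu_i+b_i\sigma_i$ and $c=\min_i\rho_i/4$. Given $f$, choose $p$ with

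$$\Theta_{i,S}(p)=-\frac c{\rho_i}\big[f(S\cup\{i\})-f(S)\big]\in\Big[-\frac12,\frac12\Big].$$

Then, for all $i$ and $S\subseteq[i-1]$,

$$\psi[W_p+X_{S\cup\{i\}}]-\psi[W_p+X_S]=\mu_i-M_{i,S}(F_{W_p})=c\,[f(S\cup\{i\})-f(S)].$$

Adding the elements of a plan in increasing order gives (12).

### C.3. Coverage of $C^4$ Distortions

Let $g\in C^4(0,1)$ lie outside $\mathcal L$, so that $w\not\equiv0$. If $w>0$ everywhere, then $1/w$ is not concave and (ii) follows. Otherwise, some component of $\{w>0\}$ has an endpoint inside $(0,1)$, at which $1/w\to\infty$. A concave function on a bounded interval is bounded above, so $(1/w)''>0$ somewhere in that component. This completes the proof of Thm. 3.3. □

## D. Short Proofs

### D.1. Proof of Prop. 3.2

The identity satisfies the bound. For any other $g\in\mathcal L$, integrating twice gives

$$g(u)=\int\min\{u/a,1\}\,\nu(da),\qquad\nu(da)=a\,w(a)\,da+g'(1-)\,\delta_1(da).$$

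Since $g(1)=1$, the measure $\nu$ is a probability measure.

As $1/w$ is positive and concave, $a\,w(a)$ is non-decreasing. The distribution function of $\nu$ is therefore convex on $[0,1)$. It starts at $0$ and is at most $1$, so $\nu([0,a])\le a$. Thus $\nu$ stochastically dominates the uniform law. The integrand is non-increasing in $a$, which gives

$$g(u)\le\int_0^1\min\{u/a,1\}\,da=u(1+\ln(1/u)).$$

The right-hand side has $1/w(u)=u$, so it belongs to $\mathcal L$. □

### D.2. Proof of Prop. 4.1

If $g\in\mathcal L$, then $-V$ is submodular. A real-valued submodular function on $2^{[n]}$ can be minimized with a number of evaluations and arithmetic operations polynomial in $n$ (Iwata et al., 2001).

If $g$ is universal, fix its gambles and let $f$ be the indicator of a uniformly random plan $S^*$. Fix the planner's random seed, and consider the run in which every answer is $0$. At most $q+1$ plans are queried or returned in that run, and the planner can succeed only if $S^*$ is among them. Averaging over seeds bounds its success probability by $(q+1)2^{-n}$. The same bound therefore holds for some fixed $S^*$. □

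### D.3. Proof of Prop. 4.2

For $g\in\mathcal L$ we use the standard argument of Topkis (1978). Let $S\subseteq S'$ have optimal continuations $T,T'$. Supermodularity gives

$$V(S'\cup T\cup T')-V(S'\cup T')\ge V(S\cup T)-V(S\cup(T\cap T'))\ge0 .$$

Hence $T\cup T'$ is optimal after $S'$. Taking $S=S'$ gives a largest optimal continuation, and the general case gives monotonicity.

For universal $g$ and a prescribed map $\Lambda$, realize $f(S\cup T)=\mathbf 1\{T=\Lambda(S)\}$. □

### D.4. The Standard Families

For $\alpha<1$, the CVaR distortion has a kink at $\alpha$.

For Wang, write $\lambda=-\alpha>0$ and $z=\Phi^{-1}(u)$, and let $\phi=\Phi'$. Then $g'=e^{-\lambda z-\lambda^2/2}$ and $1/w=\phi(z)e^{\lambda z+\lambda^2/2}/\lambda$. Differentiating twice in $u$,

$$(1/w)''=\frac{(\lambda^2-\lambda z-1)\,e^{\lambda z+\lambda^2/2}}{\lambda\,\phi(z)},$$

which is positive for $z<\lambda-1/\lambda$.

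For POW with $\alpha<0$, the function $1/w$ is a positive multiple of $(1-u)^{1+\alpha}$. It is concave for $-1\le\alpha<0$ and has positive second derivative for $\alpha<-1$. □
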